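# Sharp Limits on Envelope-Reduction via the 2-Sum and the Second Laplacian Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Pothen justified the spectral envelope-reduction algorithm as a heuristic for the minimum 2-sum, and bounded the envelope from below in terms of the second Laplacian eigenvalue $\lambda_2$. We determine how much these two quantities can say about the envelope when the adjacency graph is connected and of bounded degree. In the worst case, an ordering of minimum 2-sum has $\Theta(\sqrt{n/\log\log n})$ times the minimum envelope size, and $\Theta(n/\log\log n)$ times the minimum work. Among orderings whose envelope size is within a factor $R$ of the minimum, the best 2-sum is, in the worst case, $\Theta(1+n/(R^2\log\log 4R))$ times the minimum. We obtain the corresponding sharp trade-off for each fixed $p$-sum with $p>1$, and for the bandwidth. We also find, within a constant factor, the least envelope size compatible with $\lambda_2\ge\lambda$, for every $\lambda$ below a small absolute constant. When $\lambda_2=\Theta(1/n)$, the known bound $\Omega(n)$ improves to $n\log_2\log_2 n-O(n)$, and trees attain this value.

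**Key words.** 2-sum problem, bandwidth, envelope reduction, front-width, Laplacian matrices, sparse matrices, trade-offs.

**AMS subject classifications.** 65F50, 05C78, 05C50, 68R10.

## 1. Introduction.

We determine the worst-case price of reducing the envelope of a sparse symmetric matrix by way of its 2-sum. The spectral algorithm of Barnard, Pothen, and Simon [1] orders a matrix by sorting a second Laplacian eigenvector. George and Pothen [9] explained this algorithm as an approximate solution of the 2-sum problem, and found its 2-sums to be close to optimal on many finite element meshes. They also observed that their tight bounds on the 2-sum gave no tight bounds on the envelope. We show that this difficulty is inherent, and we measure it. The graphs considered are connected and, unless stated otherwise, of bounded degree.

The inequalities in [9, Theorem 2.1] imply that an ordering of minimum 2-sum has envelope size within a factor $O(\sqrt n)$ of the minimum. We improve this factor to $O(\sqrt{n/\log\log n})$, and construct graphs of maximum degree three on which every such ordering loses that much. More generally, we find the whole worst-case trade-off between the envelope size and the 2-sum, up to constant factors. The method applies to the other $p$-sums with $p>1$ and to the bandwidth.

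The same graphs show how far the eigenvalue bound $\Omega(\lambda_2n^2)$ on the envelope size [9, Theorem 3.2] can be improved. It omits a doubly logarithmic term, which dominates when $\lambda_2=\Theta(1/n)$, the value typical of planar meshes. With this term the bound is sharp for all $\lambda_2$ below a small constant. For subgraphs of overlap graphs in three or more dimensions, we show that the asymptotic lower bounds in [9, Table 7.1] cannot be improved.

The comparison between the 1-sum and the 2-sum, and the eigenvalue bound on the latter, go back to Juvan and Mohar [13]. Spectral bounds of order $n\lambda_2/\Delta$ are also known for the treewidth; see Gima et al. [10]. These do not exceed a constant when $\lambda_2=O(1/n)$. Guattery and Miller [11] constructed graphs on which spectral partitioning fails. Their examples concern a relaxation, whereas the loss studied here persists when the 2-sum problem is solved exactly. Dereniowski and Stański [8] proved that the envelope size and the pathwidth can be minimized simultaneously within constant factors. Our results show that this fails for the envelope size and each $p$-sum with $p>1$.

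Böttcher et al. [4] bounded the bandwidth of bounded-degree graphs with small separators by $O(n/\log n)$; Huang et al. [12] study this bound and the $p$-sums in a geometric setting. We borrow from [4] the idea of distributing the pieces of a graph over levels grown from a separator. Nested combs, which appear in our examples, were used in the study of bandwidth by Chung and Seymour [7].

The paper is arranged as follows. Section 2 fixes notation. In Section 3 we show how to shorten the long edges of an ordering at a controlled cost in the 1-sum. Section 4 describes the extremal graphs, and Section 5 derives the trade-offs. The eigenvalue bounds are in Section 6, and Section 7 concludes.

## 2. Envelope parameters and edge lengths.

Let $G=(V,E)$ be a connected graph on $n\ge2$ vertices, and let $\Delta\ge2$ bound its degrees. We write $\lg$ for $\log_2$. The letters $c$ and $C$ denote positive constants, which may change from line to line and may depend on $p$, $\Delta$, and the dimension $d$, unless stated otherwise.

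For a function $f$ on $V$, let $\nabla f$ be the vector of the differences $|f(u)-f(v)|$ over the edges $uv$. An ordering is a bijection $\alpha:V\to\{1,\dots,n\}$. The *length* of an edge is $\ell_\alpha(uv)=|\alpha(u)-\alpha(v)|$, and we put $\sigma_p(\alpha)=\|\nabla\alpha\|_p$. Thus $\sigma_p^p$ is the $p$-sum, and $\sigma_\infty$ is the bandwidth.

The *row-width* $r_v$ is the greatest length of an edge from $v$ to an earlier vertex, or zero if there is none. *Gap* $j$ lies between positions $j$ and $j+1$. An edge *covers* the gaps between its endpoints, and row $v$ covers the $r_v$ gaps immediately before $v$. The *front-width* $c_j$ is the number of rows covering gap $j$, and $\operatorname{cut}(j)\ge c_j$ is the number of edges covering it. We set $\operatorname{cut}(n)=0$. Then

$$\mathrm{Esize}(\alpha)=\sum_v r_v=\sum_j c_j,\qquad \mathrm{Ework}(\alpha)=\tfrac12\sum_j c_j^2,\qquad \sigma_1(\alpha)=\sum_j\operatorname{cut}(j).$$

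The subscript "min" denotes a minimum over all orderings. Every ordering satisfies

$$n-1\le \mathrm{Esize}\le\sigma_1\le\Delta\,\mathrm{Esize},\tag{2.1}$$

$$\sigma_p\le\sigma_1\le(\Delta n)^{1-1/p}\sigma_p,\tag{2.2}$$

$$\mathrm{Esize}^2/n\le 2\,\mathrm{Ework}\le\sigma_2^2.\tag{2.3}$$

Only the last inequality needs comment. The overlaps of row $v$ with earlier rows total at most $1+\dots+(r_v-1)$ gaps, so $\sum_j c_j^2\le\sum_v r_v^2\le\sigma_2^2$.

The eigenvalue $\lambda_2$ is the minimum of $\|\nabla f\|_2^2/\sum_v(f(v)-\bar f)^2$ over nonconstant $f$, where $\bar f$ is the mean of $f$. Theorems 3.2 and 5.2 of [9] give

$$\mathrm{Esize}_{\min}\ge\frac{\lambda_2(n^2-1)}{6\Delta},\qquad \sigma_{2,\min}^2\ge\frac{\lambda_2(n^3-n)}{12}.\tag{2.4}$$

Finally, for $R\ge1$ define

$$\Lambda_p(R)=(\lg\lg 4R)^{1-1/p}\quad(1<p<\infty),\qquad \Lambda_\infty(R)=(\lg 2R)^2 .$$

## 3. Shortening the long edges of an ordering.

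The first inequality in (2.2) can be improved by changing the ordering.

**Theorem 3.1.** *Let $1<p\le\infty$ and $1\le R\le n$. For every ordering $\alpha$ of $G$ there is an ordering $\beta$ with*

$$\sigma_1(\beta)\le R\,\sigma_1(\alpha),\qquad \sigma_p(\beta)\le C\,\sigma_1(\alpha)/\Lambda_p(R).$$

*For finite $p$ the constant depends only on $p$, and no degree bound is needed. For $p=\infty$ it depends only on $\Delta$.*

Taking $R=n$ strengthens inequality (2.9) of [9].

**Corollary 3.2.** *With the same constants, $\sigma_{p,\min}\le C\sigma_{1,\min}/\Lambda_p(n)$.* □

In the proofs we identify each vertex with its position under $\alpha$. We write $\ell=\ell_\alpha$ and $\sigma_1(\alpha)=kn$, so that $k\ge1/2$. When $R$ is bounded by a constant we may take $\beta=\alpha$, so we assume that $R$ is large.

### 3.1. The $p$-sums.

We find a wide range of edge lengths that contributes little to the 1-sum. We then bring the endpoints of all longer edges together, stretching mainly the gaps that edges in this range do not cover.

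*Proof of Theorem 3.1 for finite $p$.* Fix integers $a$ and $q$ with

$$(a-1)(p-1)\ge3,\qquad (q-1)(p-1)\ge(a+9)p .$$

In particular $q\ge a+9$. Let $L\ge4$ be the largest integer with $L^{q^L}\le R$. Then $L\ge c\lg\lg4R$, and it suffices to obtain $\sigma_p^p(\beta)\le C(kn/L)^{p-1}kn$. If $k\ge L$, then $\beta=\alpha$ works, because no length exceeds $n$. Assume that $k<L$.

Consider the $L$ values $t=L^{q^i}$, $0\le i<L$. For one of them, the edges with $n/t^q<\ell\le n/t$ have total length at most $kn/L$. Call these edges *medium*, and call the others *long* or *short* according to their length. Note that $L\le t$ and $t^q\le R\le n$. There are fewer than $kt<t^2$ long edges. *Mark* their endpoints and vertex 1, so that there are at most $t^3$ marks.

Give a gap weight 1 if a medium edge covers it, and weight $W=t^{a+4}$ otherwise. Let $h(v)$ be the weighted distance along the line from $v$ to the nearest mark. Choose $s\in\{0,n,\dots,(t^a-1)n\}$ so that the set $Z=\{v:s<h(v)<s+n\}$ has at most $n/t^a$ vertices. Define the integer-valued functions

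$$\psi(v)=\min\{\max\{h(v)-s,0\},\,n\},\qquad g(v)=v+2\psi(v).$$

Let $\beta$ sort the vertices by $g$, with ties broken arbitrarily.

A *run* consists of a mark and the vertices on one side of it for which it is the nearest mark, ties going to the left. The runs are at most $2t^3$ intervals that contain all the vertices and share no gap. The set $V_0=\{v:h(v)\le s\}$ meets each run in an interval that starts at the mark and contains at most $s/W$ gaps of weight $W$. Hence

$$|V_0|\le t^3+kn/L+2t^3s/W\le kn/L+3n/t\le 7kn/L.\tag{3.1}$$

Outside $Z$ the function $g$ is injective, since it equals $v$ on $V_0$ and $v+2n$ elsewhere. On the part of a run inside $Z$ it is strictly monotone. Indeed, across a gap of weight $\omega$ it changes by $1+2\omega$ in a run to the right of its mark, and by $1-2\omega$ in a run to the left.

For an edge $e=uv$, put $\delta_e=|g(u)-g(v)|$. Count the vertices whose $g$-values lie in the closed interval between $g(u)$ and $g(v)$. Let $x_e$ of them lie outside $Z$, and $z_e$ inside. Then

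$$\ell_\beta(e)\le x_e+z_e,\qquad x_e\le\delta_e+1,\qquad z_e\le\min\{n/t^a,\ 2t^3(\delta_e+1)\}.\tag{3.2}$$

The function $\psi$ is 1-Lipschitz for the weighted distance, so $\delta_e+1\le4W\ell(e)$. Consequently every edge satisfies

$$\ell_\beta(e)\le12t^3W\ell(e)\le t^{a+9}\ell(e)\le R\,\ell(e).$$

This proves the bound on the 1-sum. It also shows that the short edges contribute at most

$$t^{(a+9)p}(n/t^q)^{p-1}kn\le(n/t)^{p-1}kn$$

to the $p$-sum.

A medium edge covers only gaps of weight 1, and $\psi$ vanishes at both ends of a long edge. In both cases $\delta_e+1\le4\ell(e)$. For a medium edge, $x_e\le4n/t\le8kn/L$. For a long edge, both $g$-values are at most $n$, so the vertices counted by $x_e$ lie in $V_0$, and (3.1) gives the same bound. Summing over the medium and long edges and using (3.2),

$$\sum x_e^p\le(8kn/L)^{p-1}\,4kn,\qquad \sum z_e^p\le(n/t^a)^{p-1}\,8t^3kn\le8(n/t)^{p-1}kn .$$

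Since $n/t\le2kn/L$, the result follows. □

### 3.2. The bandwidth.

Here we need to know that a search from a small set is slow to reach positions with a small cut.

**Lemma 3.3.** *Let $S$ be a nonempty set of vertices, and let $y$ be a positive integer. Put $U_0=S$. Let $U_i^+$ be the set of vertices within $y$ positions of $U_i$, and let $U_{i+1}$ consist of $U_i^+$ and its neighbors in $G$. For $0<z\le1/2$ and every integer $D\ge1$,*

$$\sum_{v\in U_D}z^{\operatorname{cut}(v)}\le11\,Dy\,|S|\,e^{4zD}.$$

*Proof.* A *hole* of $U_i$ is a maximal interval of vertices outside $U_i$. We assign to each hole $H$ a set of $\omega(H)$ edges, each having both endpoints in $U_i$ and on opposite sides of $H$. Thus $\operatorname{cut}(v)\ge\omega(H)$ for $v\in H$. Initially these sets are empty. Put $\Phi_i=\sum_Hz^{\omega(H)}$, so that $\Phi_0\le2|S|$.

In passing to $U_i^+$, a hole $H$ loses at most $2y$ vertices and becomes a possibly empty interval $H^+$. Let $x_1<\dots<x_m$ be the vertices of $H^+$ with a neighbor in $U_i^+$. Choose one such edge at each $x_b$; it leaves $H^+$ to the left or to the right. The vertices $x_b$ split $H^+$ into possibly empty intervals $H_0,\dots,H_m$.

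Let $\nu_a$ count the chosen edges that go left from some $x_b$ with $b>a$, or right from some $x_b$ with $b\le a$. Assign these edges to $H_a$, together with the edges assigned to $H$. All of them are distinct, and for $a\ge1$ all of them cover the gap just after $x_a$.

If $a<a'$, then each $b$ with $a<b\le a'$ contributes to $\nu_a$ or to $\nu_{a'}$. Hence $a'-a\le\nu_a+\nu_{a'}$, and at most $2j+1$ indices $a$ have $\nu_a\le j$. Therefore

$$\sum_az^{\nu_a}\le1+2z+2z^2+\dots\le1+4z .$$

It follows that $\Phi_{i+1}\le(1+4z)\Phi_i$. It also follows that the vertices of $U_{i+1}\setminus U_i$ contribute at most $(2y+3)\Phi_i\le5y\Phi_i$ to the sum in the lemma. Add these contributions for $i<D$ to that of $S$. □

*Proof of Theorem 3.1 for $p=\infty$.* Let $L$ be the largest integer with $(2\Delta)^{20L}\le R$. Then $L\ge c\lg2R$, and we may assume that $L$ is large. We seek bandwidth at most $16kn/L^2$. If $k\ge L^2$, take $\beta=\alpha$. Otherwise put

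$$W=(2\Delta)^{10L},\qquad y=\lfloor n/W\rfloor,\qquad u=\lfloor n/L^6\rfloor .$$

For some residue class of gaps modulo $u$, the cuts sum to at most $kn/u\le2L^8$. These gaps divide the line into *blocks* of at most $u$ vertices. Let $S$ be the set of endpoints of edges joining different blocks. Then $1\le|S|\le4L^8\le2^L$.

Define $h_1(v)=\min\{L,\operatorname{dist}_G(v,S)\}$. The set $B$ on which $h_1<L$ has at most $(2\Delta)^L$ vertices. Next, give the edges of $G$ length 1, add links of length $1/y$ between consecutive positions, and let $h_2$ be the resulting distance from $S$.

A path from $S$ can be split into pieces that consist of at most $y$ links followed by at most one edge, with every piece but the last of length at least 1. Thus $h_2(v)<D$ implies $v\in U_D$, for an integer $D$.

For an integer $\kappa$ with $1\le\kappa\le L$, apply Lemma 3.3 with $z=\kappa/(2L)$ and $D=\lceil L^2/\kappa\rceil$. Here $4zD\le4L$ and $z^{-\kappa}\le e^{2L}$. So at most $22L^2\,2^Le^{6L}y$ vertices have $\operatorname{cut}(v)=\kappa$ and $h_2(v)<L^2/\kappa$. Since $W\ge2^{20L}$, the number of these exceptional vertices, summed over $\kappa$, is at most $n/L^2$.

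Put $h=(h_1+h_2)/2$. If $v$ is not exceptional and is not in $B\cup\{n\}$, then

$$h(v)\ge \frac{L^2}{2\operatorname{cut}(v)} .$$

This follows from $h_2$ when $\operatorname{cut}(v)\le L$, and from $h_1$ otherwise. As $|B|+1\le n/L^2$, we obtain

$$\sum_v\min\{1,1/h(v)\}\le(2k+2)n/L^2\le6kn/L^2.\tag{3.3}$$

Moreover, $h$ vanishes on $S$ and changes by at most 1 along each edge, and

$$\|\nabla h\|_1\le\Delta|B|+kn/y\le3kW.\tag{3.4}$$

Choose a number $\xi$, and a number $\theta_J$ for each block $J$, independently and uniformly in $[0,1]$. Give $v\in J$ the *level* $\lfloor\theta_Jh(v)+\xi\rfloor$. Let $\beta$ sort by level, with ties broken by $\alpha$. Edges between blocks lie in level zero, so the levels of adjacent vertices always differ by at most one.

Edges within a level do not become longer. By (3.4), the expected number of other edges is at most $3kW$. With probability at least $1/2$, therefore, $\sigma_1(\beta)\le kn+6kWn\le Rkn$.

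Now condition on $\xi$. By (3.3), the expected size $\mu_j$ of level $j$ is at most $6kn/L^2$. The blocks contribute independently, each at most $u$, so the variance of this size is at most $u\mu_j$. By Chebyshev's inequality, the probability that some level $j$ has more than $\mu_j+n/L^2$ vertices is at most

$$\sum_j u\mu_jL^4/n^2=uL^4/n\le L^{-2}.$$

Hence some outcome meets the bound on the 1-sum and has at most $8kn/L^2$ vertices in every level. Its bandwidth is at most $16kn/L^2$. □

## 4. A family of extremal graphs.

Our graphs consist of a small expander, nested combs attached to it, and paths attached to the combs.

For each $m\ge1$ we need a connected graph $X_m$ with at most $5m$ vertices and maximum degree at most three, in which $m$ vertices, the *ports*, have degree at most two. We require that for $s=1,2$ and every function $f$ on $X_m$ there be a number $\mu$ with

$$\sum_{x\in X_m}|f(x)-\mu|^s\le C\|\nabla f\|_s^s.\tag{4.1}$$

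Let $X_1$ be a single vertex. For $m\ge2$, start with a cubic graph on $2\max\{2,\lceil m/3\rceil\}$ vertices whose edge expansion exceeds an absolute positive constant; such graphs exist for all these orders [2]. Subdivide $m$ of its edges to form the ports. The expansion remains bounded below. This gives (4.1) for $s=1$ with $\mu$ a median, and for $s=2$ by Cheeger's inequality.

Let $1=N_0<N_1<\dots<N_b=w$ be powers of two, and let $n\ge6mw$. The vertices of $X_m$ form *tier* 0. To each port attach one end of a path with $N_1$ vertices; these paths form tier 1. For $2\le i\le b$, attach to each vertex of tier $i-1$ a path with $N_i/N_{i-1}$ vertices, forming tier $i$. The graph built so far, the *skeleton*, has at most $5mw$ vertices.

Distribute the rest of the $n$ vertices as evenly as possible over $mw$ paths, the *tails*. Attach one tail to each vertex of tier $b$ (to each port, if $b=0$). The tails form tier $b+1$. The resulting graph is connected, has maximum degree at most three, and is a tree if $m=1$. Define

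$$\Gamma_p=1+\sum_{i=1}^bN_i^{1-1/p}/N_{i-1}.$$

**Lemma 4.1.** *This graph has the following properties, with absolute constants.*

(a) *Some ordering has every cut at most $8m+b+1$, and some ordering has bandwidth at most $6mw$.*

(b) *For $1<p\le\infty$, every ordering $\alpha$ satisfies*
$$\frac{\sigma_1(\alpha)}{mw}+\frac{\Gamma_p\,\sigma_p(\alpha)}{m^{1/p}}\ge cn .$$

(c) $1/\lambda_2\le C\big(\Gamma_2^2\,n/m+(n/mw)^2\big)$.

*Proof.* We count the edge that attaches a path as part of that path.

For the first ordering in (a), list the vertices of $X_m$, following each port at once by the tree below it. Traverse this tree depth first, finishing everything attached below a vertex before continuing along its path. A gap is then covered by at most one edge from each of the tiers $1,\dots,b+1$, and $X_m$ has at most $8m$ edges. For the second ordering, list the skeleton, then the first vertex of each tail, then the second vertex of each tail, and so on.

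For (b) and (c), write $\|F\|_{(p)}=(n^{-1}\sum_v|F(v)|^p)^{1/p}$, with the maximum norm when $p=\infty$. Let $v_i$ be the first vertex of tier at most $i$ on the path from $v$ to $X_m$. Thus $v_0\in X_m$ and $v_{b+1}=v$. Put $N_{b+1}=2n/m$.

For $1\le i\le b+1$, a path $P$ of tier $i$ has at most $N_i/N_{i-1}$ edges, and at most $3n/(mN_{i-1})$ vertices lie on or below it. For any of these vertices, $|f(v_i)-f(v_{i-1})|$ is at most the sum of $\nabla f$ over $P$. For vertices of smaller tier, $v_i=v_{i-1}$. Hölder's inequality gives

$$\|f(v_i)-f(v_{i-1})\|_{(p)}\le 3\,m^{-1/p}\,\frac{N_i^{1-1/p}}{N_{i-1}}\,\|\nabla f\|_p\qquad(1\le p\le\infty).\tag{4.2}$$

Each vertex of $X_m$ equals $v_0$ for at most $4n/m$ vertices $v$. By (4.1) and Hölder's inequality on the edges of $X_m$, there are numbers $\mu$ and $\mu'$ with

$$\|f(v_0)-\mu\|_{(1)}\le Cm^{-1/p}\|\nabla f\|_p,\qquad \|f(v_0)-\mu'\|_{(2)}\le Cm^{-1/2}\|\nabla f\|_2.\tag{4.3}$$

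To prove (b), take $f=\alpha$, and note that $\|\alpha-\mu\|_{(1)}\ge n/5$ for every $\mu$. Write $\alpha(v)-\mu$ as a telescoping sum over the tiers. Use (4.3) for tier 0, use (4.2) with exponent $p$ for tiers $1,\dots,b$, and use (4.2) with exponent 1 for the tails.

For (c), the same decomposition with exponent 2 throughout yields

$$\|f-\mu'\|_{(2)}\le Cm^{-1/2}\big(\Gamma_2+(n/m)^{1/2}/w\big)\|\nabla f\|_2 .$$

Square this inequality and multiply by $n$. □

## 5. The trade-off between the envelope and the $p$-sums.

Fix $1<p\le\infty$ and $\Delta\ge3$. We first choose the parameters of the construction.

**Lemma 5.1.** *Let $w$ be a power of two. Put $m=\lceil\lg\lg4w\rceil$ if $p$ is finite, and $m=\lg2w$ if $p=\infty$. For $n\ge6mw$ there is a connected graph on $n$ vertices, of maximum degree at most three, in which every ordering satisfies*

$$\frac{\mathrm{Esize}(\alpha)}{\mathrm{Esize}_{\min}}\ge\varepsilon w\qquad\text{or}\qquad\frac{\sigma_p(\alpha)}{\sigma_{p,\min}}\ge\frac{\varepsilon\,n^{1-1/p}}{w\,\Lambda_p(w)}.$$

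*Here $\varepsilon\in(0,1]$ depends only on $p$. If the second inequality fails, then also $\mathrm{Ework}(\alpha)\ge cw^2\,\mathrm{Ework}_{\min}$.*

*Proof.* Take $N_i=2^{a_i}$, where $a_0=0$ and

$$a_i=\min\{\lg w,\ a_{i-1}+1+\lfloor a_{i-1}/(2p)\rfloor\},$$

stopping on reaching $\lg w$.

For finite $p$, the $a_i$ grow geometrically, so $b\le C\lg\lg4w$. Also $(1-1/p)a_i-a_{i-1}\le1-a_{i-1}/(2p)$, so $\Gamma_p\le C$. For $p=\infty$, we have $b=\lg w$ and $\Gamma_\infty=1+2\lg w$. In both cases

$$b+1\le Cm,\qquad \Gamma_p\,m^{1-1/p}\le C\Lambda_p(w).\tag{5.1}$$

Lemma 4.1(a) now gives

$$\mathrm{Esize}_{\min}\le Cmn,\qquad \mathrm{Ework}_{\min}\le Cm^2n,\qquad \sigma_{p,\min}\le Cmw\,n^{1/p}.\tag{5.2}$$

By Lemma 4.1(b), (2.1), and (5.1), every ordering has $\mathrm{Esize}(\alpha)\ge cmwn$ or $\sigma_p(\alpha)\ge cmn/\Lambda_p(w)$. In the former case $\mathrm{Ework}(\alpha)\ge cm^2w^2n$ by (2.3). Divide these bounds by those in (5.2). □

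Let $\rho_p(n,R)$ be the least number $\rho$ such that every connected graph on $n$ vertices, of maximum degree at most $\Delta$, has an ordering $\alpha$ with

$$\mathrm{Esize}(\alpha)\le R\,\mathrm{Esize}_{\min}\qquad\text{and}\qquad\sigma_p(\alpha)\le\rho\,\sigma_{p,\min}.$$

**Theorem 5.2.** *For fixed $1<p\le\infty$ and $\Delta\ge3$, and uniformly for $1\le R\le n$,*

$$\rho_p(n,R)=\Theta\!\left(1+\frac{n^{1-1/p}}{R\,\Lambda_p(R)}\right).$$

*Proof.* For the upper bound, let $\gamma$ minimize $\sigma_p$. If $\mathrm{Esize}(\gamma)\le R\,\mathrm{Esize}_{\min}$, we use $\gamma$. Otherwise (2.1) and (2.2) give

$$R\,\mathrm{Esize}_{\min}<(\Delta n)^{1-1/p}\sigma_{p,\min}.\tag{5.3}$$

Apply Theorem 3.1, with $R/\Delta$ in place of $R$, to an ordering of minimum envelope size. If $R<\Delta$, keep that ordering unchanged. By (2.1), we obtain $\beta$ with

$$\mathrm{Esize}(\beta)\le R\,\mathrm{Esize}_{\min},\qquad \sigma_p(\beta)\le C\,\mathrm{Esize}_{\min}/\Lambda_p(R).$$

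Together with (5.3), this proves the upper bound.

For the lower bound, note that $\rho_p\ge1$. Let $w$ be the least power of two with $\varepsilon w>R$, and take $m$ as in Lemma 5.1. Then $w=\Theta(R)$. If $n\ge6mw$, the lemma gives the result. If $n<6mw$, then (5.1) shows that $n^{1-1/p}/(R\Lambda_p(R))$ is bounded, and $\rho_p\ge1$ suffices. □

We next consider orderings that solve the $p$-sum problem exactly or approximately.

**Theorem 5.3.** *Fix $1<p\le\infty$ and $\Delta\ge3$, and let $K\ge1$. Call an ordering good if $\sigma_p(\alpha)\le K\sigma_{p,\min}$. In a connected graph of maximum degree at most $\Delta$, every good ordering satisfies*

$$\mathrm{Esize}(\alpha)\le CK\,\frac{n^{1-1/p}}{\Lambda_p(n)}\,\mathrm{Esize}_{\min}.$$

*For every $n$ there is a connected graph on $n$ vertices, of maximum degree at most three, in which every good ordering satisfies*

$$\mathrm{Esize}(\alpha)\ge\frac cK\,\frac{n^{1-1/p}}{\Lambda_p(n)}\,\mathrm{Esize}_{\min}.$$

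*For $p=2$, the same statements hold for $\mathrm{Ework}$, with the factors $CK^2n/\lg\lg4n$ and $cn/(K^2\lg\lg4n)$.*

*Proof.* Corollary 3.2 and (2.1) give $\sigma_p(\alpha)\le CK\,\mathrm{Esize}_{\min}/\Lambda_p(n)$. The upper bounds follow from (2.1)–(2.3).

For the lower bounds, let $w$ be the largest power of two not exceeding $\varepsilon'n^{1-1/p}/(K\Lambda_p(n))$, where $\varepsilon'$ is a small constant. If there is no such power, the assertions are trivial. If $\varepsilon'$ is small enough, then $n\ge6mw$, and the second bound in Lemma 5.1 exceeds $K$. A good ordering cannot satisfy that bound, so the lemma gives both conclusions. □

Three consequences are worth recording.

First, Corollary 3.2 is best possible. Apply (2.2) to an ordering of minimum $\sigma_p$ in the graph of Theorem 5.3 with $K=1$. This gives $\sigma_{p,\min}\ge c\,\sigma_{1,\min}/\Lambda_p(n)$. Thus the best inequalities of this form for graphs of bounded degree are

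$$\mathrm{Esize}_{\min}\ge c\sqrt{\lg\lg 4n}\;\sigma_{2,\min},\qquad \mathrm{Esize}_{\min}\ge c\,(\lg n)^2\,\sigma_{\infty,\min}.$$

Second, the eigenvalue bound on the 2-sum is tight, within a constant factor, on the extremal graphs for $p=2$. There $w^2\le Cn/m$, so Lemma 4.1(c) gives $\lambda_2n^3\ge cm^2w^2n$. By (5.2), this is at least $c\,\sigma_{2,\min}^2$. An ordering can therefore be certified by (2.4) to have a 2-sum within a constant factor of optimal, and still lose the factor $\sqrt{n/\lg\lg n}$ in envelope size.

Third, the expander accounts only for a doubly logarithmic factor. Take $p=2$, $m=1$, and $w$ a power of two near a small multiple of $\sqrt n$, with the same choice of the $N_i$. Lemma 4.1 then gives a tree in which every ordering of minimum 2-sum has envelope size $\Omega(n^{3/2})$, while the minimum is $O(n\lg\lg n)$.

## 6. Laplacian bounds for the envelope.

### 6.1. A doubly logarithmic lower bound.

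The first bound in (2.4) is obtained by examining one cut at a time. Row-widths of very different sizes give additional information. If one wide range of widths leaves many gaps uncovered, we can construct a function with a small Rayleigh quotient.

**Theorem 6.1.** *Every ordering of a connected graph with degrees at most $\Delta$, where $\Delta\ge2$, satisfies*

$$\mathrm{Esize}(\alpha)\ge n\left(\lg\lg n-\lg\lg\Big(\Delta+\frac1{n\lambda_2}\Big)-7\right).$$

*Proof.* Put $B=2^{19}\Delta^3(1+1/(n\lambda_2))$, and define

$$t_0=1,\qquad t_{j+1}=B\,2^{6j}t_j^2,\qquad k_j=\frac1n\sum_{r_v>n/t_j}r_v,\qquad \tau_j=j-1+2^{-j}.$$

The $k_j$ are nondecreasing and bounded, and $k_0=\tau_0=0$. Let $i$ be the largest index with $k_i\ge\tau_i$. Then $k_j<\tau_j\le j$ for $j>i$. We claim that $n\le t_{i+1}$.

Suppose instead that $n>t_{i+1}$. Call a row *long* if $r_v>n/t_i$, and *medium* if $n/t_{i+1}<r_v\le n/t_i$. Since $k_i\le k_{i+1}<i+1\le2^i$, there are at most $2^it_i$ long rows. Mark their vertices, all neighbors of these vertices, and the first vertex in the ordering. There are at most $M=2^{i+1}\Delta t_i$ marks.

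The medium rows have total width

$$(k_{i+1}-k_i)n<(\tau_{i+1}-\tau_i)n=(1-2^{-i-1})n .$$

Call a gap *free* if no medium row covers it. The number $U$ of free gaps satisfies $U\ge2^{-i-2}n\ge8M$.

Let $h(v)$ be the least number of free gaps between $v$ and a mark. Consider the $U$ vertices that immediately precede a free gap. At most $2M$ of them share any one value of $h$. An interval of length $U/(8M)$ contains at most $U/(4M)$ integers. Hence at least half of these vertices have $|h(v)-\bar h|>U/(16M)$, and

$$\sum_v(h(v)-\bar h)^2\ge\frac{U^3}{2^9M^2}.\tag{6.1}$$

Now consider an edge whose later endpoint is $v$. If row $v$ is long, both endpoints are marked. If it is medium, the edge covers no free gap. In both cases $h$ is constant on the edge. In the remaining case $h$ changes by at most $r_v$. Grouping the remaining rows by the ranges $n/t_{j+1}<r_v\le n/t_j$, we find

$$\|\nabla h\|_2^2\le\Delta n^2\sum_{j>i}\frac{k_{j+1}}{t_j}\le\Delta n^2\sum_{j>i}\frac{j+1}{t_j}\le\frac{2^{i+2}\Delta n^2}{t_{i+1}}.\tag{6.2}$$

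Dividing (6.2) by (6.1) gives

$$\lambda_2\le\frac{2^{6i+19}\Delta^3t_i^2}{n\,t_{i+1}}=\frac1{n+1/\lambda_2}<\lambda_2 .$$

This contradiction proves the claim.

The quantity $\lg t_j+\lg B+6j+6$ doubles when $j$ increases by one. Also $\lg B+6\le29A$, where $A=\lg(\Delta+1/(n\lambda_2))\ge1$. The claim therefore implies $\lg n\le2^{i+1}\cdot29A$. We conclude that

$$\mathrm{Esize}(\alpha)/n\ge k_i\ge i-1\ge\lg\lg n-\lg A-7.\qquad\square$$

### 6.2. Sharpness of the bounds.

Together, Theorem 6.1 and (2.4) give all the information about the minimum envelope size that follows from a small lower bound on $\lambda_2$. Define

$$D(n,\lambda)=\max\Big\{0,\ \lg\lg n-\lg\lg\Big(2+\frac1{n\lambda}\Big)\Big\}.$$

**Theorem 6.2.** *There are absolute positive constants $n_0$ and $\lambda_0$ with the following property. Fix $\Delta\ge3$, and let $n\ge n_0$ and $0<\lambda\le\lambda_0$. Among connected graphs on $n$ vertices with degrees at most $\Delta$ and $\lambda_2\ge\lambda$, the least envelope size and the least envelope work are, respectively,*

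$$\Theta\big(n\,(1+n\lambda+D(n,\lambda))\big)\qquad\text{and}\qquad\Theta\big(n\,(1+n\lambda+D(n,\lambda))^2\big).$$

*If $\lambda=O(1/n)$, then the least envelope size is $nD(n,\lambda)+O(n)$.*

*Proof.* The lower bounds follow from (2.1), (2.3), (2.4), and Theorem 6.1. Replacing $\Delta$ by 2 inside the double logarithm changes it by a bounded amount.

For the upper bounds, take integers $A\ge1$ and $1\le m\le n/6$. Let $w$ be the largest power of two not exceeding $n/(6m)$. In Section 4 choose

$$\lg N_i=\min\{\lg w,\ A\,2^{i-1}+i-1\}\qquad(i\ge1),$$

stopping on reaching $w$. The term $i=1$ of $\Gamma_2$ is at most $2^{A/2}$, and the term $i\ge2$ is at most $2^{(3-i)/2}$. Thus $\Gamma_2\le7\cdot2^{A/2}$, and Lemma 4.1(c) gives

$$\lambda_2\ge\frac{\varepsilon_0\,m}{2^An},\qquad\text{while}\qquad b\le2+\max\{0,\lg\lg n-\lg A\}.\tag{6.3}$$

Here $\varepsilon_0$ is an absolute constant.

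Now set $A=\lfloor\lg(2+1/(n\lambda))\rfloor$ and $m=\lceil(2n\lambda+1)/\varepsilon_0\rceil$. Then $m\le n/6$ for suitable $n_0$ and $\lambda_0$, and (6.3) gives $\lambda_2\ge\lambda$. By Lemma 4.1(a), some ordering has every front-width at most $D(n,\lambda)+C(1+n\lambda)$. All the upper bounds follow. □

### 6.3. Asymptotic behavior in $d$ dimensions.

Table 7.1 of [9] concerns bounded-degree overlap graphs [15] in $d$ dimensions with $\lambda_2=\Theta(n^{-2/d})$, the largest order permitted by the theorem of Spielman and Teng [16]. It gives the lower bounds $\Omega(n^{2-2/d})$ on the size and $\Omega(n^{3-4/d})$ on the work.

For $d=2$, both bounds are linear. Theorem 6.1 and (2.3) replace them by

$$\mathrm{Esize}_{\min}\ge n\lg\lg n-O(n),\qquad \mathrm{Ework}_{\min}\ge\big(\tfrac12-o(1)\big)\,n(\lg\lg n)^2 .$$

Planar graphs attain both values. Indeed, $m=A=1$ in (6.3) gives a tree with $\lambda_2\ge c/n$ and front-widths at most $\lg\lg n+O(1)$. Every tree of bounded degree has an edge whose removal leaves two parts of size $\Omega(n)$, so $\lambda_2=O(1/n)$ as well.

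In higher dimensions no improvement is possible. The construction routes an expander through a grid, in the spirit of Kolmogorov and Barzdin [14].

**Theorem 6.3.** *Fix $d\ge3$. For infinitely many $n$ there is a bounded-degree subgraph of a $d$-dimensional overlap graph with $n$ vertices, $\lambda_2=\Theta(n^{-2/d})$, and an ordering whose front-widths are $O(n^{1-2/d})$. Consequently its minimum envelope size is $\Theta(n^{2-2/d})$, and its minimum envelope work is $\Theta(n^{3-4/d})$.*

*Proof.* For an integer $r\ge2$, put $M=r^{d-2}$ and $N=rM$. Divide $\{1,\dots,N\}^d$ into cubes of side $r$, indexed by $y\in\{1,\dots,M\}^d$. Take $d$ copies of this point set, so that $n=dN^d$. In copy $a$, a *tube* is a row of $M$ cubes parallel to axis $a$, together with the grid edges inside that row. There are $dM^{d-1}=dN^{d-2}$ tubes, each with $N^2$ vertices.

For $a\ge2$, consider a two-dimensional layer of cubes parallel to axes 1 and $a$. It contains $M$ tubes of copy 1 and $M$ tubes of copy $a$, and each tube of the first kind crosses each tube of the second in one cube. Choose a bounded-degree bipartite expander on these $2M$ tubes. Realize each of its edges by a *link* joining the two copies of one point in the common cube. Do this for every $a\ge2$ and every such layer.

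Center a ball of radius $1/2$ at each vertex. No point is interior to more than $d$ balls, and the balls of adjacent vertices intersect. Our graph is therefore a subgraph of an overlap graph. Order it tube by tube, and each tube by cross-sections. Every gap is covered by $O(N)$ grid edges and $O(N^{d-2})$ links, which gives the bound on the front-widths. A coordinate function shows that $\lambda_2\le C/N^2$.

For the reverse bound, take any function $f$. Let $F(T)$ be its mean on a tube $T$, and let $E_T$ be the sum of its squared differences over the edges in $T$. We have

$$\sum_{v\in T}(f(v)-F(T))^2\le N^2E_T,\qquad \max_{v\in T}(f(v)-F(T))^2\le CE_T.\tag{6.4}$$

The first inequality follows from the second eigenvalue of a product of paths.

For the second, recall that the effective resistance between any two vertices of a cubical grid in dimension $d\ge3$ is bounded independently of its side [6]. Thus $f(v)$ is within $C\sqrt{E_T}$ of the mean on its own cube. Averaging along straight paths shows that the squared difference of the means on two adjacent cubes is at most $r^{2-d}$ times the sum of squared differences in their union. There are $r^{d-2}$ cubes in $T$, so by the Cauchy–Schwarz inequality any two cube means differ by at most $\sqrt{2E_T}$. This proves (6.4).

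Each tube meets $O(1)$ links. By (6.4), the sum of $(F(T)-F(T'))^2$ over all links is at most $C\|\nabla f\|_2^2$. Let $F_a(y)$ be the value of $F$ on the tube of copy $a$ through cube $y$. For uniformly random $y$, expansion in each layer gives

$$\mathbb E\,(F_1-F_a)^2\le CM^{1-d}\|\nabla f\|_2^2 .$$

The variance of a function of independent variables is at most the sum of its expected variances in the individual variables (the Efron–Stein inequality [3]). Since $F_a$ does not depend on $y_a$, this yields

$$\operatorname{Var}F_1\le\sum_{a\ge2}\mathbb E\,(F_1-F_a)^2 .$$

With $\mu=\mathbb E F_1$, the last two displays give $\sum_T(F(T)-\mu)^2\le C\|\nabla f\|_2^2$. The first inequality of (6.4) now implies $\sum_v(f(v)-\mu)^2\le CN^2\|\nabla f\|_2^2$, so $\lambda_2\ge c/N^2$. The matching lower bounds on size and work follow from (2.4) and (2.3). □

## 7. Conclusions.

For connected graphs of bounded degree, minimizing the 2-sum can lose a factor of order $\sqrt{n/\log\log n}$ in envelope size and $n/\log\log n$ in work, and no more. The loss belongs to the objective function, so a better algorithm for the 2-sum cannot remove it. George and Pothen suggested following the spectral ordering by a combinatorial reordering, such as that of Sloan [5]. Theorem 5.2 shows that, in the worst case, a step of this kind must be allowed to increase the 2-sum by a nearly linear factor if it is to come within a constant factor of the minimum envelope size.

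These are worst-case results. The extremal graphs are not quasi-uniform meshes of simple domains, and they do not conflict with the good performance reported for such meshes in [1, 9]. We have not determined the corresponding trade-off for that restricted class.
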